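# Sharp exponents for branch-and-bound on random mixed 0–1 mean-risk problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random capital budgeting instances of Atamtürk and Narayanan, with $n$ binary variables, $m$ continuous variables and a fixed risk weight $\Omega$. Suppose that $m\to\infty$, $m=o(n)$, and all of their conic polymatroid inequalities are added. With high probability, the smallest tree with arbitrary disjunctions and every best-bound tree with variable branching then have $\exp((\kappa+o(1))\,\Omega\,(mn)^{1/4})$ nodes, where $\kappa=\pi\sqrt{243/11450}$. For $m=0$ the same cuts give polynomial trees, yet one continuous variable forces $\exp(\Theta(n^{1/4}))$ nodes with probability bounded away from zero. For $m=0$ we also find the exact exponent of the number of gradient cuts needed by outer approximation in the original variables.

**Keywords:** Conic integer programming; Polymatroid inequalities; Branch-and-bound; Average-case analysis

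## 1. Introduction

Cutting planes are commonly judged by the number of nodes they save on random instances. When the saving is disappointing, an experiment cannot tell whether the fault lies with the separation routine, the branching rule or the inequalities themselves. We settle this asymptotically for the risk-averse capital budgeting problem

$$\zeta=\max\big\{\mu x+\mu y-\Omega z:\ \|(x,y)\|\le z,\ \ ax+ay\le b,\ \ x\in\{0,1\}^N,\ y\in[0,1]^M\big\}.\tag{1}$$

Here $|N|=n$, $|M|=m$, and item $i$ has mean return $\mu_i$, variance $c_i=\sigma_i^2$ and weight $a_i$. Norms and inner products are weighted by the variances: $\langle x,x'\rangle=\sum_ic_ix_ix_i'$.

For $T\subseteq M$ and $S\subseteq N$ let $f_T(S)=\sqrt{c(S)+c(T)}-\sqrt{c(T)}$, and let $EP(f_T)$ be the extended polymatroid of $f_T$. Atamtürk and Narayanan [2] introduce the valid inequalities

$$\alpha x+\|y_T\|\le z,\qquad T\subseteq M,\quad \alpha\in EP(f_T).\tag{2}$$

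In their experiments with $n=100$ and risk level $.03$, these cuts reduce the node count about 160-fold when $m=0$, but only 6-fold when $m=5$. They choose $T$ by a heuristic. *Would exact separation and better branching recover the loss, and how does the loss grow with $m$?*

We use their distribution, rescaled, for all items. The numbers $\mu_i,a_i,U_i$ are independent and uniform on $[0,1]$, $\sigma_i=\mu_iU_i$, and $b=\frac12\sum_ia_i$. Throughout, $\Omega>0$ is fixed, $n\to\infty$ and $m=o(n)$.

Let $\mathcal R_0$ be the continuous relaxation of (1), and let $\mathcal R_1$ be $\mathcal R_0$ with all inequalities (2). Let $\mathcal R_2$ be $\mathcal R_0$ with all of the later inequalities of Atamtürk and Gómez [1],

$$(\alpha x)^2+\|y\|^2\le z^2,\qquad \alpha\text{ an extreme point of }EP(f_\emptyset).\tag{3}$$

For $m=0$ we have $\mathcal R_1=\mathcal R_2$. We measure a relaxation $\mathcal R$ in two ways.

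- A *cover* is a family of convex sets in $(x,y)$-space that together contain all feasible $(x,y)$, such that the objective is at most $\zeta$ on the part of $\mathcal R$ above each set. Let $\operatorname{cov}(\mathcal R)$ be the least size of a cover. The leaves of any branch-and-bound tree form a cover, whatever convex disjunctions in $(x,y)$ it uses.
- Let $\operatorname{bb}(\mathcal R)$ be the largest number of nodes in a run with best-bound node selection and variable branching, over all choices of branching variables.

Thus $\operatorname{cov}\le\operatorname{bb}$. Our main result is that, for $m\to\infty$ and with high probability,

$$\ln\operatorname{cov}(\mathcal R_1)\sim\ln\operatorname{bb}(\mathcal R_1)\sim\kappa\,\Omega\,(mn)^{1/4},\qquad \kappa=\pi\sqrt{243/11450}\approx0.458 .$$

So the loss is inherent in (2), and the best disjunctions give the same leading exponent as the worst choice of variables. In contrast, $\operatorname{bb}(\mathcal R_2)$ is polynomial. For $m=0$ and no cuts, we show that $\ln\operatorname{cov}(\mathcal R_0)\sim\gamma\,\Omega\sqrt n$, where $\gamma$ is given by a rate-distortion formula.

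The closest earlier work concerns linear problems. Lueker [14] bounds the integrality gap of random knapsacks. Dey, Dubey and Molinaro [9] prove polynomial trees for random packing problems with a fixed number of rows, and Borst et al. [5] treat Gaussian data. Our tree upper bounds adapt the counting argument of [9].

Lower bounds for general disjunctions by midpoint arguments appear in [8,10], and Hijazi et al. [12] give a worst-case example for outer approximation. Basu et al. [3] separate cutting from branching on constructed instances. Atamtürk and Gómez [1] observe that (2) can be weak. We know of no published analysis of tree sizes for these relaxations on random data.

Section 2 describes the near-optimal solutions. Section 3 treats 0–1 problems and Section 4 treats mixed 0–1 problems. Section 5 compares the results with the experiments in [2], and Section 6 lists what remains open.

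## 2. Preliminaries

For $x\in[0,1]^N$ let $S_\ell=\{i:x_i>\ell\}$, so that $x=\int_0^1\chi_{S_\ell}\,d\ell$. By Edmonds [11] and Lovász [13], the inequalities (2) for a given $T$ are equivalent to

$$\hat f_T(x)+\|y_T\|\le z,\qquad \hat f_T(x):=\int_0^1f_T(S_\ell)\,d\ell ,\tag{4}$$

and $\hat f_T$ is convex. We write $C$ for constants independent of $n$, and $|\cdot|_1$ for the unweighted $\ell_1$ norm. We use two published facts.

**(F1)** (Vapnik–Chervonenkis relative deviation bounds; see [6, Section 5].) Take $k$ independent items, $k\to\infty$. With high probability, every set defined by a bounded number of polynomial inequalities of bounded degree in $(\mu,a,U)$ contains $kp\pm C(\sqrt{kp\ln k}+\ln k)$ items, where $p$ is its probability.

**(F2)** (Lueker [15]; see [7, Theorem 1].) Let $0<\eta<1/3$, and take at least $C\ln(1/\eta)$ independent uniform numbers in $[-1,1]$. With probability at least $1-\eta$, every point of $[-1,1]$ is within $\eta$ of a subset sum.

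We assume (F1) for $N$, and for $M$ when $m\to\infty$. We also assume one more high-probability event, identified in the proof of Proposition 2. Our estimates hold along every sequence of instances in these events, and hence with high probability.

Let $(\tilde x,\tilde y)$ maximize $\mu x+\mu y-\Omega\sqrt{cx+\|y\|^2}$ over the unit cube subject to the budget, and let $L$ be the maximum. Then $\zeta\le L$. The function is convex in $x$, so we may take $\tilde x$ with at most one fractional entry. Put

$$x^0=\lfloor\tilde x\rfloor,\qquad t^2=c\tilde x+\|\tilde y\|^2,\qquad \tau=\frac{\Omega}{2t}.$$

Let $\lambda\ge0$ be a multiplier of the budget constraint, and put $\rho_i=\mu_i-\lambda a_i$ and $r_i=\rho_i-\tau c_i$. By the first-order conditions, $\tilde x_i=1$ if $r_i>0$ and $\tilde x_i=0$ if $r_i<0$. Likewise, $\tilde y_j$ maximizes $\rho_jy_j-\tau c_jy_j^2$ on $[0,1]$. Define

$$D(x)=\sum_{i\in N}|r_i|\,|x_i-x_i^0|,\qquad \operatorname{sl}(x,y)=b-ax-ay .$$

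The function $D$ is affine on the cube. Finally, let $A,U$ be independent and uniform on $[0,1]$, and let $V=(\frac34AU)^2$. Then $\mathbf EV=1/16$ and $\mathbf EV^2=81/6400$.

**Proposition 1.**

(a) *We have $\operatorname{sl}(\tilde x,\tilde y)=0$, $\lambda\to3/4$ and $t^2\sim c\tilde x\sim vn$, where $v=229/2304$.*

(b) *For all $h\ge0$, at most $C(nh+\ln n)$ items of $N$ have $|r_i|\le h$. For $C\ln n/n\le h\le0.1$, at least $nh/5$ items of $N$ have $a_i\ge1/2$ and $h/2<r_i\le h$, and the same holds for $-r_i$.*

(c) *Let $\ln n/n\ll h\ll1$, and let $\varphi$ be bounded, of bounded support and almost everywhere continuous. Then*

$$\sum_{i\in N}\varphi(r_i/h,a_i,c_i)=nh\Big(\int_{\mathbb R}\mathbf E\,\varphi(\ell,A,V)\,d\ell+o(1)\Big).$$

*If $m\to\infty$, the same holds with $M,m,\rho_j$ in place of $N,n,r_i$.*

**Proof.** Setting all variables to $1/2$ gives $L\ge(1/4-o(1))n$, so $\sum_i\tilde x_i\ge n/5$. Fewer than $n/10$ items have $c_i$ below a suitable positive constant. Hence $t^2=\Theta(n)$ and $\tau=\Theta(n^{-1/2})$.

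It follows that $\tilde x_i$ is the indicator of $\mu_i>\lambda a_i$ for all but $o(n)$ items. By (F1), $a\tilde x+a\tilde y=n\,\mathbf E[a;\mu>\lambda a]+o(n)$. This expectation decreases in $\lambda$ and equals $1/2-\lambda/3$ on $[0,1]$, while $b\sim n/4$. Therefore $\lambda>0$, the budget is tight, and $\lambda\to3/4$. Also $t^2/n\to\mathbf E[c;\mu>3a/4]=\frac19(1-\frac{27}{256})=v$.

For fixed $(a,U)$, the quantity $r$ increases in $\mu$ with slope in $[1-2\tau,1]$, and it vanishes at $\mu=\lambda a+O(\tau)$. So $\Pr(|r|\le h)\le3h$, and each set in the second part of (b) has probability at least $h/4$. For the same reason, (c) holds in expectation when $\varphi$ is the indicator of a box. Fact (F1) turns these probabilities into counts, uniformly in $(\lambda,\tau)$. Approximating $\varphi$ by step functions completes the proof. □

**Remark 1.** Suppose the entries of $x^0$ are flipped independently with probabilities $\varphi(|r_i|/h,c_i)$, with $h$ and $\varphi$ as in (c). Then the total weight changes by $o(nh)$ with probability $1-o(1)$. Indeed, the mean change is $o(nh)$ because the limit in (c) is symmetric in $\ell$, and the variance is $O(nh)$.

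By (b), $|x-x^0|_1\le C(nh+\ln n)+D(x)/h$ for every $h>0$. Hence

$$|x-x^0|_1\le C\big(\sqrt{nD(x)}+\ln n\big)\qquad\text{for }x\in[0,1]^N.\tag{5}$$

Now use $\Omega\sqrt s=\tau t^2+\tau s-\tau(\sqrt s-t)^2$ and $L=\lambda b+r\tilde x+\rho\tilde y-\tau\|\tilde y\|^2-\tau t^2$. For $(x,y)$ in the cube and $w\ge-cx$ they give

$$\mu x+\mu y-\Omega\sqrt{cx+w}=L-D(x)-\lambda\operatorname{sl}(x,y)+\Gamma(y,w)+\tau\big(\sqrt{cx+w}-t\big)^2,\tag{6}$$

where $\Gamma(y,w)=\rho(y-\tilde y)+\tau(\|\tilde y\|^2-w)$. The last term of (6) is at most $\tau(cx+w-t^2)^2/t^2$. By (5), it is therefore at most

$$Cn^{-1/2}\Big(D(x)+\frac{\ln^2n+(w-\|\tilde y\|^2)^2}{n}\Big).\tag{7}$$

The next proposition restores the budget at small cost.

**Proposition 2.** *Let $x$ be binary, $k=|x-x^0|_1$ and $k'=|\operatorname{sl}(x,y)|+\ln n$, with $k+k'=o(n)$. There is a binary $x'$ with*

$$0\le\operatorname{sl}(x',y)\le1/n,\qquad |x'-x|_1\le Ck',\qquad D(x')\le D(x)+Ck'(k+k')/n .$$

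*In particular, $L-C\ln^2n/n\le\zeta\le L$.*

**Proof.** Let $h_0=C_0\ln n/n$ with $C_0$ large. We claim that, with high probability, flipping entries of $x^0$ with $|r_i|\le3h_0$ can change the weight by any amount in $[-1,1]$, up to an error $n^{-3}$.

Fix $(\lambda',\tau')$ in a grid of mesh $1/n$ in $[0.7,0.8]\times[0,0.01]$. For $a\ge1/2$, let $\mu^*(a,U)\in[0.35,0.81]$ solve $\mu-\tau'\mu^2U^2=\lambda'a$. Call an item with $a\ge1/2$ *upper* if $\mu-\mu^*\in(h_0,2h_0)$, and *lower* if $\mu^*-\mu\in(h_0,2h_0)$. Each label has probability $h_0/2$. Given the labels, the weights of labelled items are independent and uniform on $[1/2,1]$.

With probability $1-O(n^{-3})$ we can form $\lfloor nh_0/4\rfloor$ disjoint upper–lower pairs. The weight difference of a pair has density at least $1$ on $[-1/4,1/4]$, so it is uniform on this interval with probability $1/2$. Apply (F2) with $\eta=n^{-3}$ to four groups of these uniform differences, and take a union bound over the grid. At the grid point nearest to $(\lambda,\tau)$, upper items have $0<r_i\le3h_0$ and lower items have $-3h_0\le r_i<0$. This proves the claim.

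Given $x$, first reset the $O(\ln n)$ entries with $|r_i|\le3h_0$ to their values in $x^0$. Next, let $h=C(k+k')/n>6h_0$. Proposition 1(b) supplies enough unflipped items of either sign with $a_i\ge1/2$ and $h/2<|r_i|\le h$. Flip $O(k')$ of them, one at a time, until the slack lies in $[-1/2,1/2]$. Then use the claim to bring the slack within $n^{-3}$ of $1/(2n)$.

For the last assertion, apply this to $(x^0,\tilde y)$ and use (6) with $w=\|\tilde y\|^2$. □

Let $Z(\Delta)$ be the number of binary $x$ with $D(x)\le\Delta$.

**Proposition 3.** *For $\Delta>0$ we have $\ln Z(\Delta)\le C(\sqrt{n\Delta}+\ln n)$. If $\ln^2n/n\ll\Delta=O(1)$, then $\ln Z(\Delta)\le(1+o(1))\pi\sqrt{2n\Delta/3}$. If the objective is at most $\zeta+\theta(\Delta-D(x))$ on $\mathcal R$ for some $\theta>0$, then $\operatorname{bb}(\mathcal R)\le2nZ(\Delta)+1$.*

**Proof.** For any $h>0$,

$$\ln Z(\Delta)\le\Delta/h+\sum_{i\in N}\ln\big(1+e^{-|r_i|/h}\big).$$

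Take $h=\sqrt{6\Delta/(\pi^2n)}$. The sum is $O(nh+\ln n)$ by Proposition 1(b). In the stated range it equals $(\pi^2/6+o(1))nh$ by Proposition 1(c), with the tail controlled by (b). This gives both estimates.

Best-bound search branches only at nodes whose bound is at least $\zeta$ [9]. For such a node, let $W$ be the set of variables fixed differently from $x^0$. Then $\sum_{i\in W}|r_i|\le\Delta$. A node is determined by $W$ and its depth, so at most $nZ(\Delta)$ nodes are branched on. □

## 3. 0–1 optimization

In this section $m=0$ and no polymatroid cuts are used. A *gradient cut* is an inequality $\langle g,x\rangle\le z$ with $\|g\|\le1$. We say that it *serves* $x$ if $\mu x-\Omega\langle g,x\rangle\le\zeta$.

**Proposition 4.** *The number $\operatorname{cov}(\mathcal R_0)$ is the least number of gradient cuts that together serve all feasible $x$. Equivalently, it is the least number that can replace the conic constraint in (1) without changing the optimal value.*

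**Proof.** Given such cuts, the halfspaces $\{x:\mu x-\Omega\langle g,x\rangle\le\zeta\}$ form a cover.

Conversely, let $B$ be a set of a cover. The convex set

$$\{(x,z):x\in B\cap[0,1]^N,\ ax\le b,\ \mu x-\Omega z>\zeta\}$$

is disjoint from the cone $\|x\|\le z$. By separation, it lies in $\{z\le\langle g,x\rangle\}$ for some $g$ with $\|g\|\le1$. Letting $z$ increase to $(\mu x-\zeta)/\Omega$ shows that $g$ serves every feasible $x\in B$. □

Finding the fewest cuts is a lossy source coding problem, and we solve it by the Chernoff and random coding arguments of rate-distortion theory [4]. We begin with a single coordinate.

For $\beta>0$ let $H_\beta(p)=\ln\frac p{1-p}+\beta(1-2p)$, and let $p_\beta$ be its smallest zero in $(0,1/2]$. On this interval $H_\beta$ is strictly concave, and $H_\beta(1/2)=0$. So it is negative and increasing before $p_\beta$, and nonnegative from $p_\beta$ to $1/2$. The zero $p_\beta$ is continuous in $\beta$, and it equals $1/2$ for $\beta\le2$. For $0\le\delta<\beta$ define

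$$q=\min\Big\{\frac{\beta-\delta}{2\beta},\ \frac1{1+e^\delta}\Big\},\qquad p=\min\{q,p_\beta\},\qquad \psi(\beta,\delta)=\beta p^2+\ln\frac{1-p}{1-q}.$$

Let $\nu$ be the distribution on $\{p,1-p\}$ with mean $q$. It is weakly continuous in $(\beta,\delta)$, and it is a point mass when $\beta\le2$.

**Proposition 5.** *Let $k(\xi,p')=\exp(\delta\xi-\beta(\xi-p')^2)$.*

(a) *For all $p'\in[0,1]$, $\ (1-q)k(0,p')+q\,k(1,p')\le e^{-\psi}$.*

(b) *For $\xi\in\{0,1\}$, $\ \mathbf E_{P\sim\nu}\,k(\xi,P)=e^{-\psi}$.*

**Proof.** Let $p^0=(\beta-\delta)/(2\beta)$, so that $H_\beta(p^0)=\ln\frac{p^0}{1-p^0}+\delta$. If $p^0\le p_\beta$, then $p=q=p^0$. Otherwise $q=1/(1+e^\delta)>p_\beta=p$. In both cases

$$\ln\frac{qe^\delta}{1-q}=H_\beta(p)\le0 .$$

Since $qe^\delta\le1-q$, the left side of (a) attains its maximum in $[0,1/2]$. Its derivative has the sign of $H_\beta(p)-H_\beta(p')$, so the maximum is at $p'=p$. The value there is $(1-q)e^{-\beta p^2}/(1-p)=e^{-\psi}$.

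For (b), in the first case $k(0,p)=k(1,p)=e^{-\beta p^2}$. In the second case $H_\beta(p)=0$ gives, for $P\in\{p,1-p\}$,

$$e^{-\beta P^2}=\frac{1-P}{1-p}\,e^{-\beta p^2},\qquad e^{-\beta(1-P)^2}=\frac{P}{1-p}\,e^{-\beta p^2}.$$

Take expectations and use $qe^\delta=1-q$. □

Now define

$$\Psi(\beta)=\int_0^\beta\psi(\beta,\delta)\,d\delta,\qquad \gamma=\frac1{\sqrt v}\,\sup_{s>0}\frac{\mathbf E\,\Psi(sV)}{s}.$$

Part (a), at $p'=p^0$ and at $p'=0$, gives $\psi\le\min\{(\beta-\delta)^2/(4\beta),\ \ln(1+e^{-\delta})\}$. Hence $\Psi(\beta)\le\min\{\beta^2,\pi^2\}/12\le\pi\beta/12$. Moreover $\Psi(\beta)=\beta^2/12$ for $\beta\le2$. Taking $s=32/9$ for the lower bound, we get $0.011<\gamma<0.052$.

**Theorem 1.** *Let $m=0$. With high probability, $\ln\operatorname{cov}(\mathcal R_0)=(\gamma+o(1))\,\Omega\sqrt n$ and $\ln\operatorname{bb}(\mathcal R_0)=O(\sqrt n)$.*

**Proof.** For binary $x$ and any $p\in\mathbb R^N$ we have $2\langle p,x\rangle=\|p\|^2+cx-\|x-p\|^2$. Hence

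$$\mu x-2\tau\langle p,x\rangle=L-D(x)-\lambda\operatorname{sl}(x)+\tau\|x-p\|^2+\tau(t^2-\|p\|^2).\tag{8}$$

Fix $\varepsilon\in[0,1)$. For $s>0$ put $\beta_i=sc_i$ and $\delta_i=(1-\varepsilon)s|r_i|/\tau$. The set $K=\{i:\delta_i<\beta_i\}$ does not depend on $s$, and $|K|=O(\sqrt n)$. Proposition 1(c) with $h=\tau$ gives, for each fixed $s$,

$$\Sigma(s):=\sum_{i\in K}\psi(\beta_i,\delta_i)=\frac{\Omega\sqrt n}{(1-\varepsilon)\sqrt v}\Big(\frac{\mathbf E\,\Psi(sV)}s+o(1)\Big).\tag{9}$$

For $p\in[0,1]^N$ write $\xi_i=|x_i-x_i^0|$ and $p_i'=|p_i-x_i^0|$, and let

$$Y(x,p)=\sum_{i\in K}\Big[(1-\varepsilon)|r_i|\xi_i-\tau c_i(\xi_i-p_i')^2\Big]=\frac\tau s\sum_{i\in K}\Big[\delta_i\xi_i-\beta_i(\xi_i-p_i')^2\Big].$$

*Lower bound.* Take $\varepsilon=0$ and fix $s$. Obtain $X$ from $x^0$ by flipping each $i\in K$ independently with probability $q(\beta_i,\delta_i)$. By Remark 1 and Proposition 2, with probability at least $1/2$ there is a feasible $X'$ with slack at most $1/n$, $|X'-X|_1=o(\sqrt n)$ and $D(X')\le D(X)+o(1)$.

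Suppose $g$ serves $X'$. By (8) with $p=tg$, and since $\zeta\le L$, we have $\tau\|X'-tg\|^2\le D(X')+\lambda/n$. Let $p$ be the projection of $tg$ onto the cube. Projection does not increase the left side, so $Y(X,p)\ge-o(1)$.

By Markov's inequality for $e^{sY/\tau}$ and Proposition 5(a), this event has probability at most $\exp(-\Sigma(s)+o(\sqrt n))$. Therefore $\ln\operatorname{cov}(\mathcal R_0)\ge\Sigma(s)-o(\sqrt n)$. Now take the supremum over $s$.

*Upper bound.* Fix a small $\varepsilon>0$. Serve each feasible $x$ with $D(x)\le\varepsilon$ by its own cut $g=x/\|x\|$. By Proposition 3, this takes $\exp(O(\sqrt{\varepsilon n}))$ cuts, with a constant independent of $\varepsilon$.

Let $x$ be feasible with $D(x)>\varepsilon$. Suppose that $p\in[0,1]^N$ agrees with $x^0$ outside $K$ and that $Y(x,p)\ge-\varepsilon^2/2$. We claim that $g=p/\|p\|$ serves $x$. By (8),

$$\mu x-\Omega\langle g,x\rangle\le L-D(x)+\tau\|x-p\|^2+\tau\frac{\|p\|-t}{\|p\|}\Big(2\langle p,x\rangle-\|p\|^2-t\|p\|\Big).$$

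Here $\|p\|=t+O(1)$, and the last bracket is $O(\sqrt n+|x-x^0|_1)$. By (5), the last term is $O(n^{-1/2})(1+D(x))$. Outside $K$ we have $\tau c_i\le(1-\varepsilon)|r_i|$, so $\tau\|x-p\|^2\le(1-\varepsilon)D(x)+\varepsilon^2/2$. For large $n$ the right side is therefore at most $L-\varepsilon^2/4<\zeta$, as claimed.

Let $\nu_s$ be the law of $p$ when the $p_i'$, $i\in K$, are independent with laws $\nu(\beta_i,\delta_i)$, and $p_i'=0$ otherwise. By Proposition 5(b),

$$\tilde\nu_s=e^{\,sY(x,\cdot)/\tau+\Sigma(s)}\,\nu_s$$

is a product probability measure. Let $\bar Y(s)$ be the mean of $Y$ under $\tilde\nu_s$. Relative entropy is nonnegative and $\psi\le\ln2$, so $\bar Y(s)\ge-\tau\Sigma(s)/s\ge-C/s$. Fix $s_1\ge2$ with $C/s_1\le\varepsilon^2/4$.

The mean $\bar Y(s)$ is $\tau$ times a sum of $O(1/\tau)$ terms. Each term is the same function of $s$, $c_i$, $e_i=(1-\varepsilon)|r_i|/\tau$ and $\xi_i$. This function is bounded by $c_i$ in absolute value, and it extends continuously to the compact set $2\le s\le s_1$, $0\le e_i\le c_i\le1$. So $\bar Y$ is equicontinuous on $[2,s_1]$, uniformly in $n$ and $x$.

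If $\bar Y(2)\ge-\varepsilon^2/4$, then the point mass $\nu_2$ yields a cut that serves $x$. Otherwise, by the intermediate value theorem, a finite grid independent of $n$ and $x$ contains an $s$ with $|\bar Y(s)+\varepsilon^2/4|\le\varepsilon^2/8$. The variance of $Y$ under $\tilde\nu_s$ is $O(\tau^2|K|)=o(1)$. Hence $-\varepsilon^2/2\le Y\le0$ with $\tilde\nu_s$-probability at least $1/2$. Since $Y\le0$ on this event, its $\nu_s$-probability is at least $\frac12e^{-\Sigma(s)}$.

Draw $\lceil2ne^{\Sigma(s)}\rceil$ independent points from $\nu_s$ for each grid value $s$, including $s=2$. The probability that some $x$ remains unserved is at most $2^ne^{-n}<1$. Now use (9) and let $\varepsilon\to0$.

*Variable branching.* Apply (6) with $w=\|x\|^2-cx$, which satisfies $|w|\le|x-x^0|_1$. By (5) and (7), the objective on $\mathcal R_0$ is at most

$$L-D(x)+C\sqrt{D(x)}+o(1)(1+D(x))\le\zeta+C-D(x)/2 .$$

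Proposition 3 gives $\ln\operatorname{bb}(\mathcal R_0)=O(\sqrt n)$. □

## 4. Mixed 0–1 optimization

We first show that the heuristic choice of $T$ in [2] can be replaced by sorting. This holds for arbitrary data, so exact separation over $\mathcal R_1$ is available in practice.

**Proposition 6.** *Given $(x,y)$ in the cube, order $M$ so that $y_1\ge\dots\ge y_m$. The left side of (4) is maximized by one of the sets $T_k=\{1,\dots,k\}$, $0\le k\le m$.*

**Proof.** Let $s=\sqrt{c(T)}$, and choose $k$ with $c(T_{k-1})\le s^2\le c(T_k)$. Put $B_k=\sum_{j<k}c_j(y_j^2-y_k^2)\ge0$. The continuous knapsack bound gives $\|y_T\|^2\le y_k^2s^2+B_k$. So the left side of (4) is at most

$$\int_0^1\sqrt{c(S_\ell)+s^2}\,d\ell-s+\sqrt{y_k^2s^2+B_k}.$$

This expression is convex in $s$. At the two ends of the interval it equals the value of (4) for $T_{k-1}$ and for $T_k$. □

The weakness of (2) has a simple source. At the margin, a continuous item in $T$ is charged risk at a rate of order $m^{-1/2}$, whereas the true rate has order $n^{-1/2}$. Lowering such an item slightly below $1$ therefore removes its whole variance from the cuts.

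To quantify this, let

$$M^+=\{j:\tilde y_j>0\}=\{j:\rho_j>0\},\qquad M^f=\{j:0<\tilde y_j<1\},\qquad u=\sqrt{c(M^+)},\qquad \omega=\sqrt{m/n}.$$

For $u'>0$ put

$$Q(u')=\{j\in M^+:u'\rho_j<\Omega c_j\},\qquad \Delta(u')=\tau\sum_{j\in Q(u')}\Big(c_j-\frac{u'\rho_j}{\Omega}\Big).$$

Since $\rho_j=2\tau c_j\tilde y_j$ on $M^f$, we can write

$$\Gamma(y,w)=\rho(y-\chi_{M^+})+\tau\big(c(M^+)-w\big)-\tau\sum_{j\in M^f}c_j(1-\tilde y_j)^2.\tag{10}$$

**Proposition 7.** *Let $m\ge1$. Suppose that $|M^f|=o(\sqrt m)$, $|Q(u)|=O(\sqrt m)$ and $\Delta:=\Delta(u)=\Theta(\omega)$. Then $\ln\operatorname{cov}(\mathcal R_1)\ge(1-o(1))\pi\sqrt{2n\Delta/3}$.*

**Proof.** Write $Q=Q(u)$ and $w=c(M^+\setminus Q)$. Let $y^*$ equal $1$ on $M^+\setminus Q$, $\sqrt{1-u/t}$ on $Q$, and $0$ elsewhere. Since $u/t\to0$, we have $1-y_j^*\sim\tau u/\Omega$ on $Q$. By (10), $\Gamma(y^*,w)=\Delta-o(\omega)$.

Fix a small $\varepsilon>0$. Call a binary $x$ *good* if $D(x)\le(1-\varepsilon)\Delta$ and $0\le\operatorname{sl}(x,y^*)\le1/n$.

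*Step 1: the cuts at good points.* For nonempty $T\subseteq M^+$,

$$\sqrt{c(T)}-\|y_T^*\|\ge\frac{c(T)-\|y_T^*\|^2}{2u}=\frac{c(T\cap Q)}{2t}.$$

If $x$ is good, then $\sqrt{cx+w}\sim t$ by (5). Also $c(T)\le w+c(T\cap Q)$. By concavity of the square root,

$$\hat f_T(x)+\|y_T^*\|\le\sqrt{cx+w}+\frac{c(T\cap Q)}{2}\Big(\frac1{\sqrt{cx+w}}-\frac1t\Big)\le\sqrt{cx+w}+o(\omega).\tag{11}$$

This bound also holds for $T=\emptyset$. Adding items outside $M^+$ to $T$ only lowers the left side. So (11) holds uniformly over all $T\subseteq M$.

*Step 2: distant good points need different sets of a cover.* Let $x,x'$ be good, with $\sum_ic_i|x_i-x_i'|\ge4c(Q)$, and let $\bar x$ be their midpoint. Then

$$\|\bar x\|^2+\|y^*\|^2\le c\bar x-\tfrac14\sum_ic_i|x_i-x_i'|+w+c(Q)\le c\bar x+w .$$

The left side of (11) is convex in $x$ and the right side is concave, so (11) holds at $\bar x$. Hence $(\bar x,y^*,\bar z)\in\mathcal R_1$ for some $\bar z=\sqrt{c\bar x+w}+o(\omega)$. By (6), the objective at this point is at least

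$$L-(1-\varepsilon)\Delta-\lambda/n+\Delta-o(\omega)>L\ge\zeta .$$

So no set of a cover contains both $(x,y^*)$ and $(x',y^*)$.

*Step 3: counting.* Let $h=\sqrt{6(1-3\varepsilon)\Delta/(\pi^2n)}$. Then $nh=\Theta((mn)^{1/4})$, which dominates both $\sqrt m$ and $\ln n$. For a large constant $\Lambda$ let

$$J=\{i\in N:|r_i|\le\Lambda h,\ c_i\ge1/\Lambda\}.$$

Obtain $X$ from $x^0$ by flipping each $i\in J$ independently with probability $1/(1+e^{|r_i|/h})$. We use Proposition 1(c) and

$$\int_0^\infty\frac{\ell\,d\ell}{1+e^\ell}=\int_0^\infty\ln(1+e^{-\ell})\,d\ell=\frac{\pi^2}{12}.$$

They give $\mathbf ED(X)\le(\pi^2/6+o(1))nh^2=(1-3\varepsilon+o(1))\Delta$. They also show that, for large $\Lambda$, the entropy of $X$ is at least $(1-\varepsilon)\pi^2nh/3$.

We have $|\operatorname{sl}(x^0,y^*)|\le1+|M^f|+|Q|=o(nh)$. By Chebyshev's inequality and Remark 1, with probability at least $1/2$ the outcome $X$ is *typical*, meaning that:

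- $D(X)\le(1-2\varepsilon)\Delta$;
- $|\operatorname{sl}(X,y^*)|=o(nh)$;
- the outcome has probability at most $\exp(-(1-2\varepsilon)\pi^2nh/3)$.

Proposition 2 turns a typical $X$ into a good $X'$. It changes $o(nh)$ entries and raises $D$ by $o(nh^2)=o(\Delta)$.

Suppose the repaired versions of two typical outcomes lie in the same set of a cover. By Step 2, the outcomes differ in at most $4\Lambda c(Q)+o(nh)=o(nh)$ entries of $J$. Since $|J|=O(nh)$, each set accounts for only $e^{o(nh)}$ typical outcomes. Hence

$$\ln\operatorname{cov}(\mathcal R_1)\ge(1-2\varepsilon-o(1))\frac{\pi^2nh}{3}=(1-2\varepsilon-o(1))\,\pi\sqrt{\tfrac23(1-3\varepsilon)n\Delta}.$$

Let $\varepsilon\to0$. □

**Theorem 2.**

(a) *If $m\to\infty$ and $m=o(n)$, then with high probability both $\ln\operatorname{cov}(\mathcal R_1)$ and $\ln\operatorname{bb}(\mathcal R_1)$ equal $(\kappa+o(1))\,\Omega\,(mn)^{1/4}$, where $\kappa=\pi\sqrt{243/11450}$.*

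(b) *If $m\ge1$ is fixed, then $\ln\operatorname{bb}(\mathcal R_1)=O(n^{1/4})$ with high probability. Moreover, there is a constant $\kappa'>0$ such that, for large $n$, $\ln\operatorname{cov}(\mathcal R_1)\ge\kappa'n^{1/4}$ with probability bounded away from zero.*

**Proof.** (a) By (F1) for $M$ we have $u^2\sim vm$. Items of $M^f$ have $0<\rho_j<2\tau=o(m^{-1/2})$, so $|M^f|=o(\sqrt m)$ by Proposition 1(c). For $u'=\Theta(\sqrt m)$, the same proposition with $h=\Omega/u'$ gives

$$|Q(u')|=O(\sqrt m),\qquad \Delta(u')\sim\frac{\tau m\Omega\,\mathbf EV^2}{2u'} .$$

In particular,

$$\Delta(u)\sim\frac{\mathbf EV^2}{4v}\,\Omega^2\omega=\frac{729}{22900}\,\Omega^2\omega,\qquad\text{so}\qquad \pi\sqrt{2n\Delta(u)/3}\sim\kappa\,\Omega\,(mn)^{1/4}.$$

Proposition 7 now gives the lower bound.

For the upper bound, fix $\varepsilon>0$, and put $u'=(1-\varepsilon)u$ and $Q=Q(u')$. Given $(x,y,z)\in\mathcal R_1$, choose

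$$T=M^+\setminus\{j\in Q:\ \Omega(1-y_j)/u'>\tau\}.$$

For large $n$ we have $c(T)\ge c(M^+\setminus Q)\ge u'^2$. By Cauchy–Schwarz, $\|y_T\|\ge\sum_{j\in T}c_jy_j/\sqrt{c(T)}$. Hence

$$\sqrt{c(T)}-\|y_T\|\le\sum_{j\in T}c_j(1-y_j)/u' .$$

Combine this with (10). Items outside $M^+$ and items of $M^+\setminus Q$ contribute at most zero, so

$$\Gamma(y,c(T))+\Omega\big(\sqrt{c(T)}-\|y_T\|\big)\le\sum_{j\in Q}\Big[c_j\min\Big\{\tau,\frac{\Omega(1-y_j)}{u'}\Big\}-\rho_j(1-y_j)\Big]\le\Delta(u').$$

The last inequality holds because each bracket is largest at $1-y_j=\tau u'/\Omega$.

Now use (4) for this $T$. Apply (6) with $w=c(T)$ to each $\chi_{S_\ell}$, and integrate over $\ell$. Both $D$ and $\operatorname{sl}$ are affine, and $\operatorname{sl}(x,y)\ge0$. Also $|w-\|\tilde y\|^2|=O(\sqrt m)$, so (7) gives

$$\mu x+\mu y-\Omega z\le L+\Delta(u')+o(\omega)-(1-o(1))D(x).$$

Here $L-\zeta=o(\omega)$ by Proposition 2, and $\Delta(u')\sim\Delta(u)/(1-\varepsilon)$. Apply Proposition 3 and let $\varepsilon\to0$.

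(b) For the upper bound, repeat the last argument with $T=\emptyset$. By (10), $\Gamma(y,0)\le\tau m$. So Proposition 3 applies with $\Delta=O(n^{-1/2})$.

For the lower bound, let $\Omega'=\min\{\Omega,1\}$. Consider the event that one continuous item $j$ has

$$\sigma_j\ge\tfrac12\qquad\text{and}\qquad \Omega'/16\le\mu_j-\tfrac34a_j\le\Omega'/8,$$

and that every other continuous item has $\mu-\frac34a\le-1/10$. Its probability is positive and independent of $n$. On this event, for large $n$, we have $M^+=\{j\}$, $M^f=\emptyset$ and

$$\Delta(u)=\tau\sigma_j(\sigma_j-\rho_j/\Omega)\in[\tau/8,\tau].$$

Proposition 7 applies. □

For contrast, the argument of [9] gives polynomial trees with the inequalities (3). This includes the polymatroid inequalities of [2] when $m=0$.

**Proposition 8.** *If $0\le m=o(n)$, then $\operatorname{bb}(\mathcal R_2)\le n^C$ with high probability.*

**Proof.** Let $t_0=\sqrt{c\tilde x}$. On $\mathcal R_2$ we have $z^2\ge\hat f_\emptyset(x)^2+\|y\|^2$. By Cauchy–Schwarz, $tz\ge t_0\hat f_\emptyset(x)+\langle\tilde y,y\rangle$. Furthermore,

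$$2t_0\hat f_\emptyset(x)=t_0^2+cx-\int_0^1\big(\sqrt{c(S_\ell)}-t_0\big)^2d\ell ,$$

and $\tilde y$ maximizes $\rho y-2\tau\langle\tilde y,y\rangle$ over the cube. Since $\Omega z=2\tau tz$, these facts give

$$\mu x+\mu y-\Omega z\le L-D(x)+\tau\int_0^1\big(\sqrt{c(S_\ell)}-t_0\big)^2d\ell .$$

By (5), the last term is $O(n^{-1/2})(D(x)+\ln^2n/n)$. By Proposition 2, the objective is thus at most $\zeta+C\ln^2n/n-D(x)/2$. Apply Proposition 3. □

## 5. Relation to computational experience

We report no new experiments. The theorems agree qualitatively with Tables 1 and 2 of [2]. There, at $n=100$ and risk level $.03$, the cuts reduce the node count from 76,809 to 475 when $m=0$. When $m=5$, they reduce it only from 55,452 to 9,124. Asymptotically, Theorem 1 and Proposition 8 account for the first effect, and Theorem 2 accounts for the second.

The formulas should not be used to predict these entries. For instance, $\kappa(mn)^{1/4}$ falls below $\gamma\sqrt n$ only if $m/n<2\cdot10^{-4}$, which is far from the tested sizes.

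## 6. Final remarks

On these random instances with $m\to\infty$ and $m=o(n)$, neither exact separation of (2) nor any choice of disjunctions changes the leading exponent $\kappa\Omega(mn)^{1/4}$. Passing to the inequalities (3) removes it.

Extended formulations of the cone, such as those in [16], can evade the bound on gradient cuts in Proposition 4. They do not change the covering numbers, as long as they project onto the same relaxation and branching is on $(x,y)$.

We have not treated $m$ proportional to $n$, or $\Omega$ growing with $n$. For $\mathcal R_0$, we have determined the exponent of variable branching only up to a constant factor. It would be interesting to know whether it exceeds $\gamma$.

## References

[1] A. Atamtürk, A. Gómez, Submodularity in conic quadratic mixed 0–1 optimization, Operations Research 68 (2020) 609–630.

[2] A. Atamtürk, V. Narayanan, Polymatroids and mean-risk minimization in discrete optimization, Operations Research Letters 36 (2008) 618–622.

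[3] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, arXiv:2003.05023.

[4] T. Berger, Rate Distortion Theory, Prentice-Hall, 1971.

[5] S. Borst, D. Dadush, S. Huiberts, S. Tiwari, On the integrality gap of binary integer programs with Gaussian data, Mathematical Programming 197 (2023) 1221–1263.

[6] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM: Probability and Statistics 9 (2005) 323–375.

[7] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, L. Viennot, Revisiting the random subset sum problem, arXiv:2204.13929.

[8] D. Dadush, S. Tiwari, On the complexity of branching proofs, in: Proceedings of the 35th Computational Complexity Conference, 2020.

[9] S.S. Dey, Y. Dubey, M. Molinaro, Branch-and-bound solves random binary IPs in polytime, arXiv:2007.15192.

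[10] S.S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, arXiv:2103.09807.

[11] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[12] H. Hijazi, P. Bonami, A. Ouorou, An outer-inner approximation for separable mixed-integer nonlinear programs, INFORMS Journal on Computing 26 (2014) 31–44.

[13] L. Lovász, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, 1983, pp. 235–257.

[14] G.S. Lueker, On the average difference between the solutions to linear and integer knapsack problems, in: Applied Probability–Computer Science: The Interface, vol. 1, Birkhäuser, 1982, pp. 489–504.

[15] G.S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, Random Structures and Algorithms 12 (1998) 51–62.

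[16] J.P. Vielma, I. Dunning, J. Huchette, M. Lubin, Extended formulations in mixed integer conic quadratic programming, arXiv:1505.07857.
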